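# OPTIMAL INCREASING PROPAGATION OF CHAOS FOR GENEALOGICAL PARTICLE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many particles a genealogical model needs in order to produce nearly independent samples from a Feynman-Kac path measure, when its selection mechanism can be chosen freely. We consider geometrically stable Feynman-Kac semigroups, and algorithms that can only simulate the mutations and evaluate the potentials. To obtain $q$ ancestral lines of length $n$ within total variation distance $\varepsilon\le 1/2$ of $q$ independent samples, a mean population size of order $q\min\{n,\log(nq/\varepsilon)\}$ is sufficient and, in the worst case, necessary. The upper bound is attained by a model that runs forward in time. The lower bound also covers algorithms that return to earlier generations.

The same order is attained with a population of constant size when $q\ge\log^{\alpha}(n/\varepsilon)$, for any fixed $\alpha>1$. Hence, if $\log n\le N^{\gamma}$ with $\gamma<1/2$, the best genetic model with $N$ particles carries of the order of $N/\min\{n,\log(nN)\}$ nearly independent lines. Proportional selection carries at most of the order of $1+\sqrt{N/n}$ in the worst case. We also show that the smallest worst case bias, uniformly in time, of a forward model with $N$ particles on average is $e^{-\Theta(N)}$.

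**Key words.** Feynman-Kac measures, genealogical tree models, propagation of chaos, selection mechanisms, population control bias, Bernoulli factories, minimax lower bounds.

**AMS subject classifications.** 60K35, 65C35, 65C05, 68Q17.

## 1. Introduction

A genetic particle model can be regarded as a device for sampling paths. Its ancestral lines approximate a Feynman-Kac measure, and propagation of chaos estimates say how far they are from being unbiased and independent.

For proportional selection these questions are well understood. Increasing propagation of chaos was established in [4, 6]. Del Moral, Doucet and Peters [5] computed the first order term in the law of $q$ particles out of $N$, in order to show that the order $q^2/N$ is sharp. For $q=1$ this term is a bias of order $1/N$. They also bounded it uniformly in time for stable semigroups. Higher order expansions and path space estimates can be found in [7, 3]. When the mutation densities are bounded above and below, the terminal states of $o(N)$ particles are nearly independent [12]. Their lines are not, because they coalesce [11]. Even with constant potentials, $q$ lines of length $n$ are disjoint with probability at most $\exp(-nq(q-1)/2N)$.

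All these results concern a given selection mechanism. They leave open which part of the error is due to that mechanism, and which part is inherent in sampling by mutation and selection. We answer this question, up to multiplicative constants in the mean population size, for the stable semigroups considered in [5, Section 4]. Each independent line costs a logarithmic number of particles. The logarithm is the time that the semigroup needs to forget its initial condition to the precision $\varepsilon/(nq)$.

The closest earlier results are the following. Lee, Doucet and Łatuszyński [14] iterate the conditional particle filter of [1] and obtain a perfect sample with $O(n^2)$ mutations on average. Their method makes repeated passes, and needs a known lower bound on the probability of hitting an artificial atom. Golowich et al. [10] work under boundedness assumptions, without a forgetting condition. They reach precision $\varepsilon$ by a rejection loop around a filter with $O(n\log(n/\varepsilon))$ particles, and they show that methods without lookahead need $\Omega(\log n/\log\log n)$ particles. Backward sampling [8] avoids coalescence, but it uses transition densities. The lagged weights of diffusion Monte Carlo [19] reduce the bias of time averages, but they do not produce unweighted samples.

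Our upper bound rests on an exact form of the first order bias term of [5]. This term can be simulated by a rare correction, which calls further copies of the algorithm, and the resulting recursion is subcritical. We combine it with Bernoulli factories [13, 17], already used for Feynman-Kac measures in [14], and with the classical idea of a finite lookahead [15]. The lower bound rests on the fact that discarded individuals carry information about their ancestors. To give a hidden trait of an ancestor its correct law, an algorithm has to select among whole families, and this has a quadratic cost in the depth of the families.

The rest of this section describes the models, the results and two applications. Section 2 contains the bias formula and the Bernoulli factory. The upper bounds are proved in Section 3, and the lower bounds in Section 4.

### 1.1. Description of the models

Let $(X_p)_{p\ge0}$ be a Markov chain on measurable spaces $E_p$, with initial law $\eta_0$ and transitions $M_p$. Let $G_p$ be bounded positive functions on $E_p$. The Feynman-Kac path measure is the probability measure

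$$\mathbb Q_n(F)\ \propto\ \mathbb E\Big[F(X_0,\dots,X_n)\prod_{0\le p<n}G_p(X_p)\Big],$$

and $\eta_n$ denotes its terminal marginal. For $p\le n$ we set

$$Q_{p,n}(f)(x)=\mathbb E\Big[f(X_n)\prod_{p\le k<n}G_k(X_k)\ \Big|\ X_p=x\Big],\qquad P_{p,n}(f)=\frac{Q_{p,n}(f)}{Q_{p,n}(1)}.$$

We write $\|\mu-\nu\|_{\rm tv}=\sup_A|\mu(A)-\nu(A)|$, and $\beta(P)=\sup_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|_{\rm tv}$.

For $r>1$ and $0<\lambda<1$, the *stable class* $\mathcal S(r,\lambda)$ consists of the models such that, for all $p\le n$ and $x,x'\in E_p$,

$$Q_{p,n}(1)(x)\le r\,Q_{p,n}(1)(x')\qquad\text{and}\qquad\beta(P_{p,n})\le r\,\lambda^{n-p}.\tag{1.1}$$

The mutations need not have densities. The *mixing class* $\mathcal D(r)$ consists of the models such that, for all $p,x,x'$,

$$M_{p+1}(x,\cdot)\le r\,M_{p+1}(x',\cdot)\qquad\text{and}\qquad G_p(x)\le r\,G_p(x').$$

The kernel $P_{p,n}$ is the composition of the Markov kernels

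$$\frac{M_k(x,dy)\,Q_{k,n}(1)(y)}{M_k(Q_{k,n}(1))(x)},\qquad p<k\le n.\tag{1.2}$$

It follows that $\mathcal D(r)\subset\mathcal S(r^2,1-r^{-2})$. In particular, every stable class contains a mixing class.

A *genealogical algorithm* with horizon $n$ builds a finite forest of individuals. At each step it does one of the following.

- It creates an individual of generation $0$, with a state drawn from $\eta_0$.
- It chooses an existing individual of some generation $p<n$, with state $x$, and creates a child with a state drawn from $M_{p+1}(x,\cdot)$.
- It stops and designates $q$ individuals of generation $n$.

Its decisions may depend on auxiliary randomness, and on the states and potential values of all the individuals created so far. It knows the state spaces and the class, but it has no other access to the model. Its *mean size* on a class is the supremum, over the class, of the expected total number of individuals divided by $n+1$.

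The algorithm is *forward* if it creates the generations in order, and chooses the size and the parents of each generation before seeing any state of that generation. We write $N_p$ for the size of generation $p$. A *genetic model with $N$ particles* is a forward algorithm with $N_p=N$ for all $p$. The mean field models of [5] are examples.

Let $\mathbb P^{(q)}_n$ be the joint law of the ancestral lines of the designated individuals. We call the algorithm *$(q,\varepsilon)$-chaotic* on a class if, for every model in that class,

$$\|\mathbb P_n^{(q)}-\mathbb Q_n^{\otimes q}\|_{\rm tv}\le\varepsilon .$$

### 1.2. Statement of main results

The letters $c,C$ denote positive constants that depend only on $r$ and $\lambda$, and on the exponents $\alpha,\gamma$ where these appear. For $n,q\ge1$ and $0\le\varepsilon\le1/2$ we set

$$\Lambda=\min\{n,\ \log(nq/\varepsilon)\},$$

with $\Lambda=n$ when $\varepsilon=0$.

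**Theorem 1.1.** *Let $n,q\ge1$ and $0\le\varepsilon\le1/2$.*

*(a) There is a forward algorithm which is $(q,\varepsilon)$-chaotic on $\mathcal S(r,\lambda)$ and satisfies $\mathbb E(N_p)\le C\,q\Lambda$ for all $p\le n$.*

*(b) Every genealogical algorithm which is $(q,\varepsilon)$-chaotic on $\mathcal S(r,\lambda)$ has mean size at least $c\,q\Lambda$. The same is true on $\mathcal D(r)$, provided that $\varepsilon q^7\le n$.*

The population sizes in (a) are random. For $q$ slightly larger than a logarithm, they can be made constant at no extra cost.

**Theorem 1.2.** *Let $\alpha>1$, $n,q\ge1$ and $0<\varepsilon\le1/2$. If*

$$N\ge C\,\Lambda\,\big(q+\log^{\alpha}(n/\varepsilon)\big),$$

*then some genetic model with $N$ particles is $(q,\varepsilon)$-chaotic on $\mathcal S(r,\lambda)$.*

Together, these theorems determine the largest possible chaotic block.

**Corollary 1.3.** *Let $0<\gamma<1/2$, $N\ge C$ and $\log n\le N^\gamma$, and set $q_\star=N/\min\{n,\log(nN)\}$. If $q\le c\,q_\star$, some genetic model with $N$ particles is $(q,1/N)$-chaotic on $\mathcal S(r,\lambda)$. If $q\ge C\,q_\star$, no such model is $(q,1/2)$-chaotic on $\mathcal S(r,\lambda)$.*

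Our last result concerns the bias of a single particle. Consider forward algorithms that run indefinitely, designate one state $\xi_n$ in every generation, and satisfy $\mathbb E(N_p)\le N$ for all $p$ and all models of a given class. Let $b(N)$ be the infimum, over these algorithms, of

$$\sup_{\text{models}}\ \sup_{n\ge0}\ \|{\rm Law}(\xi_n)-\eta_n\|_{\rm tv}.$$

**Theorem 1.4.** *For each of the classes $\mathcal S(r,\lambda)$ and $\mathcal D(r)$, and all $N\ge C$, we have*

$$e^{-CN}\le b(N)\le e^{-cN}.$$

Three limitations should be noted. For populations of constant size and $q<\log^\alpha(n/\varepsilon)$, our upper and lower bounds do not match, and we leave this case open. The lower bounds do not apply to methods that evaluate transition densities. Finally, our constants are large, and we make no claim of practical efficiency.

### 1.3. Some model application areas

**1.3.1. Nonlinear filtering problems.** If $X_p$ is a signal and $G_p$ is the likelihood of the $p$-th observation, then $\mathbb Q_n$ is the conditional law of the signal path. Our algorithms use the same ingredients as the bootstrap filter, so they apply to signals that are only available through a simulator.

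Suppose that the model is in $\mathcal D(r)$, and let $F=\sum_{p\le n}f_p(x_p)$ with $|f_p|\le1$. The kernels (1.2) have Dobrushin coefficients at most $1-r^{-2}$, so $F$ has variance at most $Cn$ under $\mathbb Q_n$. Take $\varepsilon=1/(2nq)$ in Theorem 1.1. The average of $F$ over the designated lines then has mean square error at most $Cn/q$, with $O(q\log(2nq))$ particles on average.

**1.3.2. Interacting Metropolis models.** In [5, Subsection 1.3.1], backward chains started from a target distribution are written as Feynman-Kac measures whose normalizing constants equal one. When these models are stable, our results provide nearly independent backward paths in one forward pass. Knowing the normalizing constants does not lower the worst case cost, since those of the models in Section 4 also equal one.

## 2. Preliminary results

### 2.1. An exact bias formula

A *line* of generation $p$ is a point of $E_0\times\dots\times E_p$. Functions on $E_p$ are evaluated at its terminal state. Lines may carry finitely many marks, which are inherited and have no effect on potentials or mutations.

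Let $\mu$ be a law on lines of generation $p$. We extend these lines with $M_{p+1},\dots,M_n$, weight them by $G_p\cdots G_{n-1}$, and normalize. The resulting law is denoted by $\Phi_{p,n}(\mu)$. These maps form a semigroup, and $\mathbb Q_n=\Phi_{0,n}(\eta_0)$. With $h=Q_{p,n}(1)$ and $\mathbf P_{p,n}(x,\cdot)=\Phi_{p,n}(\delta_x)$, we have

$$\Phi_{p,n}(\mu)=\int\mu(dx)\ \frac{h(x)}{\mu(h)}\ \mathbf P_{p,n}(x,\cdot).\tag{2.1}$$

Fix an integer $K\ge2$ and $\theta\in(0,1)$. Let $x,y,z^2,\dots,z^K$ be independent with law $\mu$. Let $m_x$ and $m_y$ be the empirical measures of $(x,z^2,\dots,z^K)$ and $(y,z^2,\dots,z^K)$. We set

$$a_1=\frac{h(x)}{\mu(h)},\quad a_2=\frac{h(y)}{\mu(h)},\quad a_3=\frac{h(x)}{m_x(h)},\quad a_4=\frac{h(y)}{m_y(h)},$$

$$w(a)=a_1+\frac{1-\theta}{\theta K}\,a_3a_4(a_1-a_2),\qquad\Gamma_{p,n}(\mu)=\mathbb E\big[w(a)\,\mathbf P_{p,n}(x,\cdot)\big].$$

**Lemma 2.1.** *We have $\Phi_{p,n}(\mu)=(1-\theta)\,\mathbb E[\Phi_{p,n}(m_x)]+\theta\,\Gamma_{p,n}(\mu)$.*

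*Proof:* By (2.1) and exchangeability,

$$\Phi_{p,n}(\mu)=\mathbb E[a_1\mathbf P_{p,n}(x,\cdot)]\qquad\text{and}\qquad\mathbb E[\Phi_{p,n}(m_x)]=\mathbb E[a_3\mathbf P_{p,n}(x,\cdot)].$$

We also have $\mathbb E[a_4\mid x]=1$ and $\mathbb E[a_2\mid x,z]=1$. Therefore $\mathbb E[a_1-a_3\mid x]=\mathbb E[a_1a_4-a_2a_3\mid x]$. Since $m_x(h)-m_y(h)=(h(x)-h(y))/K$,

$$a_1a_4-a_2a_3=\frac{h(x)h(y)}{\mu(h)}\Big(\frac1{m_y(h)}-\frac1{m_x(h)}\Big)=\frac1K\,a_3a_4(a_1-a_2).$$

Hence $\theta\,\mathbb E[w(a)\mid x]=\mathbb E[a_1-(1-\theta)a_3\mid x]$, which proves the lemma. ■

An *island* started from $(s,\mu)$ is the simple genetic model with $K$ particles. That is, $\mu_s=\mu$, the lines $\xi_p^1,\dots,\xi_p^K$ are conditionally independent with law $\mu_p$, and $\mu_{p+1}$ is the image of their empirical measure under $\Phi_{p,p+1}$. Applying Lemma 2.1 at the times $s,s+1,\dots,n$ gives

$$\Phi_{s,n}(\mu)=(1-\theta)^{n-s+1}\,{\rm Law}(\xi^1_n)+\sum_{p=s}^n\theta(1-\theta)^{p-s}\ \mathbb E[\Gamma_{p,n}(\mu_p)].\tag{2.2}$$

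### 2.2. Unbiased estimates of ratios

Fix $\alpha>1$. For Theorems 1.1 and 1.4 one can take $\alpha=2$. We call a random variable $Z\ge0$ *light* if $\mathbb E\exp(cZ^{1/\alpha})<\infty$ for some $c>0$.

**Lemma 2.2.** *Let $Z_i$ be independent copies of a light variable $Z$, and let $e>\mathbb E(Z)$. There are constants, depending on $e$, $\alpha$ and the law of $Z$, such that*

$$\mathbb P(Z_1+\dots+Z_k\ge x)\le C\exp(-cx^{1/\alpha})\qquad\text{for all }k\ge1,\ x\ge ke.\tag{2.3}$$

*Consequently, $Z_1+\dots+Z_\nu$ is light whenever $\nu$ is light. The total progeny of a subcritical Galton-Watson process with a light offspring law is also light.*

*Proof:* We may assume that $x$ is large. Since $k\le x/e$, the probability that some $Z_i$ exceeds $x$ satisfies the stated bound. Let $t=c_1x^{1/\alpha-1}$, with $c_1$ small. Then

$$\mathbb E[e^{tZ};Z\le x]\le1+t\,\mathbb E(Z)+t^2\,\mathbb E\big[Z^2e^{c_1Z^{1/\alpha}}\big].$$

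As $t\to0$ when $x\to\infty$, the exponential Markov inequality gives (2.3). For the random sum, split according to whether $\nu\le x/e$. For the last assertion, a total progeny larger than $k$ forces the first $k$ offspring numbers to have a sum of at least $k$. ■

A forward algorithm must start all its experiments before seeing their results. We therefore need a Bernoulli factory whose number of coins is drawn in advance, as in [13], together with a tail bound. The construction uses the Poisson estimator of an exponential (see [2]).

**Lemma 2.3.** *There are a light integer variable $T$ and a randomized function $A$ of $T$ bits $Y_1,\dots,Y_T$, with the following properties. The variable $T$ and the randomization are independent of the bits. We always have $1/(2r)\le A\le2r$. If the bits are independent Bernoulli variables of parameter $u$, with $1/r\le u/(1-u)\le r$, then $\mathbb E(A)=u/(1-u)$.*

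*Proof:* Let $\omega=2/(1+\alpha)<1$. We use two classical facts.

- The functions satisfying locally $|f^{(j)}|\le C^{j+1}(j!)^{1/\omega}$ for all $j$ form an algebra. It contains the analytic functions and cut-off functions with values in $[0,1]$. Its compactly supported elements satisfy $|\hat f(t)|\le Ce^{-c|t|^\omega}$ [18, Chapter 1].
- The Bernstein polynomials $B_kf$ of a function $f\in C^2[0,1]$ converge to $f$ in $C^2[0,1]$ [16].

Let $I$ be the interval of admissible $u$. Choose such a cut-off $\chi$, equal to one on $I$, whose support in $(0,1)$ is so close to $I$ that

$$f(u)=\chi(u)\frac u{1-u}+1-\chi(u)$$

takes values in $[3/(4r),3r/2]$. Put $\psi=\chi\,(f-B_kf)$, and write $\psi(u)=\int\hat\psi(t)e^{itu}dt$. Since $\psi\to0$ in $C^2$ as $k\to\infty$, we can fix $k$ with $\int|\hat\psi|\le1/(8r)$. On $I$ we have

$$u/(1-u)=B_kf(u)+\psi(u).$$

The first term is the expectation of $f$ evaluated at the mean of $k$ bits. If $\psi=0$, we are done.

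Otherwise, set $\kappa_t=D(1+|t|^{2-\omega})$ and $\kappa'_t=(\kappa_t^2+t^2)^{1/2}$. Then $0\le\kappa_t'-\kappa_t\le|t|^\omega/(2D)$. By dominated convergence, for $D$ large the function $v(t)=|\hat\psi(t)|e^{\kappa'_t-\kappa_t}$ has integral $V\le1/(4r)$, and it satisfies $v(t)\le Ce^{-c|t|^\omega}$.

Draw $t$ with density $v/V$, and then a Poisson variable $T'$ of mean $\kappa_t'$. With $T'$ further bits $Y'_j$, form

$$A'=V\ {\rm Re}\Big[\frac{\hat\psi(t)}{|\hat\psi(t)|}\prod_{j\le T'}\frac{\kappa_t+itY'_j}{\kappa'_t}\Big].$$

Each factor has modulus at most one, so $|A'|\le1/(4r)$. Given $t$, the product has mean $e^{\kappa_t-\kappa'_t+itu}$. Hence $\mathbb E(A')=\psi(u)$.

We let $A$ be the sum of the two estimates, and $T=k+T'$. Since $2-\omega=\alpha\omega$, the variable $\kappa'_t$ is light, and so is $T$. ■

## 3. Forward models with optimal propagation of chaos properties

In this section the model belongs to $\mathcal S(r,\lambda)$, and $\ell\ge1$ is an integer. We choose

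$$K=\big\lceil96\,r^5(1+4\,\mathbb E(T))(\ell+1)\big\rceil\qquad\text{and}\qquad\theta=16r^4/K.$$

Then $K\le C\ell$, and

$$3r\theta(\ell+1)(1+4\,\mathbb E(T))\le\tfrac12,\qquad0\le w\le3r\ \text{ on }[1/(2r),2r]^4.\tag{3.1}$$

The second bound holds because the last term of $w$ is at most $8r^3/(16r^4)=1/(2r)$ in absolute value.

### 3.1. An exact model on a bounded time window

We define a recursive procedure $\mathbf A(s,\mu)$. A single run returns a line at each horizon $n\in[s,s+\ell]$.

A *comparison* of two laws $(\pi,\pi')$ on lines of generation $p$ is carried out as follows. Draw $T$ as in Lemma 2.3, and start $T$ independent copies of $\mathbf A(p,\frac12(\pi+\pi'))$, with a new mark recording the component of the mixture. At horizon $n$, set $Y_j=1$ if the line returned by the $j$-th copy carries the mark of $\pi$, and $Y_j=0$ otherwise. The value of the comparison is the corresponding variable $A$.

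The procedure $\mathbf A(s,\mu)$ has four steps.

1. Start an island from $(s,\mu)$. We call it the default island.
2. Draw $\tau$ with $\mathbb P(\tau=p)=3r\theta(1-\theta)^{p-s}$ for $s\le p\le s+\ell$, and $\tau=\infty$ otherwise.
3. If $\tau=p<\infty$, run an independent island from $(s,\mu)$ until its law $\mu_p$ is determined. Draw $x,y,z^2,\dots,z^K$ from $\mu_p$. Then start, independently, the procedure $\mathbf A(p,\delta_x)$ and the four comparisons
$$(\delta_x,\mu_p),\quad(\delta_y,\mu_p),\quad(\delta_x,m_x),\quad(\delta_y,m_y).$$
4. At a horizon $n\ge\tau$, let $A_1,\dots,A_4$ be the values of these comparisons. With probability $w(A_1,\dots,A_4)/(3r)$, accept and return the line of $\mathbf A(p,\delta_x)$. In all other cases, return the first line of the default island.

All nested calls are stopped together with the outermost one. The tree of calls depends only on the variables $\tau$ and $T$, so it can be drawn in advance. By (3.1), it is dominated by a Galton-Watson tree whose offspring law is light, has mean $1/2$, and does not depend on $\ell$ or on the model. By Lemma 2.2, the total number of calls is dominated by a fixed light variable. Each call makes at most $2K+1$ draws per generation.

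The procedure is a forward algorithm. Indeed, every law from which we draw at time $p$ is a finite mixture of two kinds of components. The first kind is the law of a child of a given individual of generation $p-1$, or $\eta_0$ if $p=0$. The second kind is a point mass at another draw of generation $p$. The weights of these mixtures depend only on earlier generations, so all components can be chosen before any state of generation $p$ is seen. A draw of the first kind is a birth, and a draw of the second kind reuses an individual.

**Proposition 3.1.** *For every $n\in[s,s+\ell]$, the line returned by $\mathbf A(s,\mu)$ has law $\Phi_{s,n}(\mu)$.*

*Proof:* Let $\Delta\le1$ be the supremum, over $s,\mu,n$, of the total variation distance between these two laws. The calls started directly in step 3 are independent given their arguments, and their expected number is at most $1/2$. Replacing their outputs at horizon $n$ by exact samples therefore changes the law of the returned line by at most $\Delta/2$.

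Consider the procedure after this replacement, on the event $\tau=p\le n$. By (2.1), the bits of a comparison $(\pi,\pi')$ have odds $\pi(h)/\pi'(h)$, with $h=Q_{p,n}(1)$. These odds lie in $[1/r,r]$ by (1.1). So the $A_i$ are conditionally independent, with means $a_i$. As $w$ is affine in each variable, the conditional acceptance probability is $w(a)/(3r)$.

The accepted lines thus contribute exactly the sum in (2.2). Comparing total masses in (2.2), we see that the default island is used with probability $(1-\theta)^{n-s+1}$. It is independent of that event, so it contributes the first term of (2.2). The modified procedure is therefore exact. We conclude that $\Delta\le\Delta/2$, that is, $\Delta=0$. ■

### 3.2. Arbitrary time horizons

Put $t_k=k\ell$. A *bundle* from $(s,\mu)$ consists of independent uniform variables $(U_i)_{i\ge1}$ on $[0,1]$, and of independent copies of $\mathbf A(s,\mu)$ numbered $0,\dots,\nu$, where

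$$\nu=\min\{i\ge1:\ U_i\le1/(4r^2)\}.$$

The forward algorithm $\mathbf B_\ell$ runs in stages.

*Stage $0$.* Start and retain a bundle from $(0,\eta_0)$. For $n\le\ell$, designate the line returned by its copy $0$.

*Stage $k\ge1$.* At time $t_k$, the retained bundle provides its variables $U_i$ and lines $x_0,\dots,x_\nu$. For each $1\le i\le\nu$, start a comparison $(\delta_{x_i},\delta_{x_0})$ and a new bundle from $(t_k,\delta_{x_i})$, all independently. At a horizon $t_k<n\le t_{k+1}$, let $A_i$ be the values of the comparisons, and set

$$I=\min\{i\ge1:\ 2r\,U_i\le A_i\}.$$

We have $I\le\nu$, because $A_\nu\ge1/(2r)$. Designate the line returned by copy $0$ of the $I$-th new bundle. At $n=t_{k+1}$, retain that bundle and set $\zeta_k=x_I$.

By Lemma 2.2, the number of calls in a stage is dominated by a fixed light variable $Z$. The births of any generation belong to a single stage, since the stages $k\ge1$ start from point masses. Hence

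$$\mathbb E(N_p)\le(2K+1)\,\mathbb E(Z)\le C\ell\qquad\text{for all }p.\tag{3.2}$$

**Proposition 3.2.** *For $n\le2\ell$, the line designated by $\mathbf B_\ell$ has law $\mathbb Q_n$. For every $n$, its law is within $r^2n\lambda^\ell$ of $\mathbb Q_n$, and the law of its terminal state is within $r\lambda^\ell$ of $\eta_n$.*

*Proof:* For $n\le\ell$ this is Proposition 3.1. Let $t_k<n\le t_{k+1}$, with $k\ge1$.

The choice of a retained bundle does not use the randomness of that bundle. So, given $\zeta_{k-1}$, the lines $x_i$ of stage $k$ can be regarded as the first terms of an infinite independent sequence, independent of the $U_i$. Their common law is

$$\pi_1=\mathbb Q_\ell,\qquad\pi_k=\mathbf P_{t_{k-1},t_k}(\zeta_{k-1},\cdot)\quad(k\ge2).$$

Given also $x_0$, the triples $(x_i,A_i,U_i)$ are independent and identically distributed. With $h=Q_{t_k,n}(1)$, the line $x_i$ passes its test with probability $h(x_i)/(2r\,h(x_0))$. This is rejection sampling, so $x_I$ has the law $\pi_k$ reweighted by $h$. By (2.1), the designated line has conditional law $\Phi_{t_k,n}(\pi_k)$. This equals $\mathbb Q_n$ if $k=1$, and $\mathbf P_{t_{k-1},n}(\zeta_{k-1},\cdot)$ if $k\ge2$.

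The measure $\eta_n$ is a mixture of the laws $P_{t_{k-1},n}(x,\cdot)$. The assertion on the terminal state therefore follows from (1.1).

The same rejection argument shows that, given $\zeta_{j-1}$, the line $\zeta_j$ has the law $\pi_j$ reweighted by $Q_{t_j,t_{j+1}}(1)$. The designated line results from these transitions for $1\le j<k$, followed by $\mathbf P_{t_{k-1},n}$. The measure $\mathbb Q_n$ has the same description, with $Q_{t_j,n}(1)$ in place of $Q_{t_j,t_{j+1}}(1)$. The ratio of the two weights is

$$P_{t_j,t_{j+1}}\big(Q_{t_{j+1},n}(1)\big).$$

By (1.1), the oscillation of this function is at most $r^2\lambda^\ell$ times its infimum. So each pair of corresponding transitions differs by at most $r^2\lambda^\ell$ in total variation. Summing over $j$ ends the proof. ■

### 3.3. Proof of the upper bounds

*Proof of Theorem 1.1(a):* Take

$$\ell=\min\Big\{n,\ \Big\lceil\frac{\log(2r^2nq/\varepsilon)}{\log(1/\lambda)}\Big\rceil\Big\}\le C\Lambda,$$

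and run $q$ independent copies of $\mathbf B_\ell$. By Proposition 3.2, this algorithm is $(q,\varepsilon/2)$-chaotic. Its size is bounded by (3.2). ■

*Proof of Theorem 1.2:* We use the same algorithm. It has at most $n$ stages. Let $x=C(q+\log^\alpha(n/\varepsilon))$, with $C$ large. By (2.3), the probability that the $q$ copies together make more than $x$ calls in some stage is at most $\varepsilon/2$.

Let $N\ge(2K+1)x$. If a generation requires fewer than $N$ births, we add individuals that are never used. If it requires more, we abandon the construction and continue arbitrarily. This gives a $(q,\varepsilon)$-chaotic genetic model with $N$ particles. ■

*Proof of the upper bound in Theorem 1.4:* Use $\mathbf B_\ell$ with $\ell=\lfloor N/C\rfloor$, and apply (3.2) and Proposition 3.2. For the mixing class, recall that $\mathcal D(r)\subset\mathcal S(r^2,1-r^{-2})$. ■

## 4. Lower bounds for arbitrary selection mechanisms

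### 4.1. Models with hidden signs

We use a variant of the broadcasting process on trees [9]. Fix $g,\rho,\delta\in(0,1/2)$ and an integer $L\ge1$. We divide the generations into consecutive *blocks* of length $L+1$. The *depth* of generation $p$ is $j=p\bmod(L+1)$. The individuals of depth $0$ are called *roots*.

An individual carries a *message* $(s,k)\in\{\pm1\}\times\{1,\dots,L\}$ and a sign $y\in\{\pm1\}$. A root receives a fresh message. Any other individual copies the message of its parent with probability $\rho$, and receives a fresh one otherwise. Given its message, an individual of depth $j$ has the sign $y$ with probability

$$\tfrac12(1+\delta\sigma y),\qquad\text{where }\sigma=s\,1_{\{k=j\}}.$$

Its potential is $1+gy$. In a fresh message, $s$ is uniform and independent of everything else. We consider two rules for $k$.

- *Model I.* In each fresh message, $k$ is uniform and independent of everything else. The type of an individual is $(s,k,y)$.
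- *Model II.* All messages of block $b$ have the same value $k_b$, which is a parameter of the model. The type of an individual is $(s,y)$.

For a root $u$, we put

$$\varphi_u=L\,\delta^{-1}\rho^{-k_u}s_u.$$

Then $|\varphi_u|\le H$, where $H=B/\delta$ and $B=L\rho^{-L}$. We call the first $\lfloor n/(L+1)\rfloor$ blocks *complete*. They end before generation $n$.

**Lemma 4.1.** *Let $g$ and $\rho$ be small enough, depending only on the class. Then, for all $L$ and $\delta$, Model I belongs to $\mathcal S(r,\lambda)$ and Model II belongs to $\mathcal D(r)$. In both models, under $\mathbb Q_n$, the values of $\varphi$ in the complete blocks are independent with mean $gL$.*

*Proof:* Along a single line, integrating out the signs $y$ replaces each potential by $1+g\delta\sigma$. A message produces at most one factor different from one, namely $1+g\delta s$. Given the refreshment times and the values of $k$, the signs of the fresh messages are independent and uniform, so their factors average to one. Thus the normalizing constants equal one.

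The message of a root produces its factor with probability $\rho^k$. Hence $s_u$ has mean $g\delta\rho^{k_u}$ under $\mathbb Q_n$, given $k_u$, and $\varphi_u$ has mean $gL$. The blocks are independent because roots have fresh messages.

In Model I, the same computation gives, for $p<n$,

$$Q_{p,n}(1)(s,k,y)=(1+gy)(1+g\delta s\pi)\qquad\text{for some }\pi\in[0,1].$$

This gives the first condition in (1.1) when $g$ is small. Each $M_p(x,\cdot)$ dominates $(1-\rho)$ times a probability measure that does not depend on $x$. So the kernels (1.2) have Dobrushin coefficients at most $\rho r/(1-\rho+\rho r)\le\rho r$, and it suffices to take $\rho\le\lambda/r$.

In Model II, the transition probabilities from two parents have ratio at most $(1+\rho)/(1-\rho)$. The potentials have ratio at most $(1+g)/(1-g)$. ■

### 4.2. Reduction to blind algorithms

Consider an algorithm for the state spaces $E_p=[0,1)$, and a model with finitely many types. The *blind version* of the algorithm runs on the latter model. For each new individual, it is shown the potential value and, in place of the state, an independent uniform variable. Let $\mathcal E$ be the event that the designated lines are pairwise disjoint.

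**Lemma 4.2.** *Suppose that an algorithm is $(q,\varepsilon)$-chaotic with mean size $N<\infty$ on a stable or a mixing class. On any model of this class with finitely many types, its blind version creates an expected number $\mathcal C\le(n+1)N$ of individuals. Moreover,*

$$\mathbb E[F\,1_{\mathcal E}]\ge\mathbb Q_n^{\otimes q}(F)-\varepsilon\tag{4.1}$$

*for every $[0,1]$-valued function $F$ of the types along the designated lines. Likewise, a bound on the bias of a designated terminal state, valid on the class, is inherited by the blind version.*

*Proof:* Divide $[0,1)$ into equal cells. Independently in each generation, colour the cells uniformly at random with the types, using $D$ cells for each type. Each colouring defines a model on $[0,1)$, in which we draw a type and then a uniform point of that colour. This model belongs to the same class. Its marginals are diffuse, so independent lines have distinct states almost surely. Hence (4.1) and the cost bound hold for each colouring, and also on average over the colourings.

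Consider one of the first $t$ births. Given the past and the type of the new individual, its state falls in an already visited cell with probability at most $t/D$. Otherwise, by symmetry, it is uniform on the unvisited cells. So the law of the first $t$ steps is within $2t^2/D$ of their law for the blind version.

Letting $D\to\infty$ and then $t\to\infty$ gives $\mathcal C\le(n+1)N$. In particular the blind version stops almost surely, and the laws of the complete runs converge in total variation. The remaining assertions follow. ■

### 4.3. The cost of selecting a hidden sign

We now run a blind algorithm on Model I or Model II. In Model II we draw the parameters $k_b$ independently and uniformly, and expectations include this choice.

The *family* $T_u$ of a root $u$ is the set of its descendants of depths $1,\dots,L$ in the same block. In Model I, a *group* consists of one root and its family. In Model II, it consists of all the individuals of a block.

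Let $\mathcal U$ be the set of roots of complete blocks that lie on the designated lines. It has at most $J=q\lfloor n/(L+1)\rfloor$ elements. A group contains at most $\bar q$ of them, where $\bar q=1$ in Model I and $\bar q=q$ in Model II. We choose

$$d=\lceil4\bar qB^2L^2\rceil\qquad\text{and}\qquad\delta=1/(4Bd^2),$$

so that

$$H=4B^2d^2\le\bar q^{\,2}e^{CL}.\tag{4.2}$$

Let $\mathcal F$ be the $\sigma$-field generated by the randomness of the algorithm, the uniform variables shown to it, the forest and the signs $y$. We set $\widehat\varphi_u=\mathbb E[\varphi_u\mid\mathcal F]$.

The decisions of the algorithm depend only on what it has observed. So, given $\mathcal F$, the messages have their prior law on the realized forest, reweighted by

$$\prod_v(1+\delta\sigma_vy_v).\tag{4.3}$$

In particular, different groups are independent given $\mathcal F$.

**Proposition 4.3.** *Every blind algorithm that creates an expected number $\mathcal C<\infty$ of individuals satisfies*

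$$\mathbb E\sum_{u\in\mathcal U}|\widehat\varphi_u|\le\sqrt{J\mathcal C}+2J+\mathcal C/L.$$

*Proof:* Call a group *small* if it has at most $d$ individuals, and *large* otherwise.

*Small groups.* Let $\mathbb E_0$ denote the prior expectation on a fixed forest. We have $\mathbb E_0(\sigma_v)=\mathbb E_0(\varphi_u)=0$. If $v\in T_u$ has depth $j$, it carries the message of $u$ with probability $\rho^j$, and $k_u=j$ with probability $1/L$. An individual that does not carry the message of $u$ has a sign $s_v$ independent of $s_u$. Therefore

$$\mathbb E_0(\varphi_u\sigma_v)=\delta^{-1}\,1_{\{v\in T_u\}}.$$

Over a small group, the product (4.3) equals $1+\delta\sum_v\sigma_vy_v$, up to an error of at most $(\delta d)^2$. Put $Y_u=\sum_{v\in T_u}y_v$. For a root $u$ in a small group, we obtain

$$\widehat\varphi_u=\frac{Y_u+e_1}{1+e_2},\qquad|e_1|\le B\delta d^2=\tfrac14,\qquad|e_2|\le(\delta d)^2.$$

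Since $|Y_u|\le d$, this gives $|\widehat\varphi_u-Y_u|\le1$.

Reveal the individuals in their order of creation. Given the previous observations, $y_v$ has a conditional mean of modulus at most $\delta$. Let $\widetilde Y_u$ be the sum over $T_u$ of the centered signs. By orthogonality of martingale increments, $\mathbb E\sum_u\widetilde Y_u^2\le\mathcal C$. In a small group we have $|Y_u-\widetilde Y_u|\le\delta d\le1$. By the Cauchy-Schwarz inequality, the small groups contribute at most $\sqrt{J\mathcal C}+2J$.

*Large groups.* We first show that

$$\mathbb E\sum_u\widehat\varphi_u^{\,2}\le4B^2\,\mathcal C.\tag{4.4}$$

In Model II, by Jensen's inequality, we may add the $k_b$ to the observations for this purpose. In both models the families are then conditionally independent at every step.

The conditional mean of $\varphi_u$ is a martingale, which vanishes when $u$ is created. By (4.3), the observation of $y_v$ changes it by

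$$\frac{\delta\,y_v\,{\rm Cov}(\varphi_u,\sigma_v)}{1+\delta\,y_v\,\mathbb E(\sigma_v)},$$

where the moments are conditional on the previous observations. This increment vanishes unless $v\in T_u$, and its modulus is at most $\delta H/(1-\delta)\le2B$. Summing the squared increments proves (4.4).

The expected number of elements of $\mathcal U$ in large groups is at most $\bar q\,\mathcal C/d$. By (4.4) and the Cauchy-Schwarz inequality, they contribute at most $2B\,\mathcal C\sqrt{\bar q/d}\le\mathcal C/L$. ■

### 4.4. Proof of the lower bounds

Fix $a>0$ with $\sqrt a+a\le g/64$, and let $L_0=128/g$. Suppose that

$$L_0\le L\le n-1\qquad\text{and}\qquad\mathcal C\le aJL^2.\tag{4.5}$$

Put $S=J^{-1}\sum_{u\in\mathcal U}\varphi_u$. Then $|S|\le H$, and Proposition 4.3 gives

$$\mathbb E\,\big|\mathbb E[S\mid\mathcal F]\big|\le gL/32.\tag{4.6}$$

*Proof of Theorem 1.1(b):* Consider a $(q,\varepsilon)$-chaotic algorithm of mean size $N<\infty$. We run its blind version on Model I for the stable class, and on Model II for the mixing class. In Model II, we apply (4.1) for each value of the $k_b$ and then average.

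On $\mathcal E$, the variable $S$ equals the average $\bar\varphi$ of $\varphi$ over the $q$ lines and the complete blocks. By Lemma 4.1, under $\mathbb Q_n^{\otimes q}$ this average has mean $gL$ and variance at most $H^2/J$. We draw two consequences of (4.5).

First, apply (4.1) to $F=(\bar\varphi+H)/(2H)$. As $S+H\ge0$, we get $\mathbb E(S)\ge gL-2H\varepsilon$. Together with (4.6), this yields

$$H\varepsilon\ge1.\tag{4.7}$$

Second, apply (4.1) to the indicator of $\{\bar\varphi\ge gL/2\}$. By Chebyshev's inequality,

$$\mathbb P(S\ge gL/2)\ge\tfrac12-H^2/(4J).$$

On the other hand, the groups are independent given $\mathcal F$, so ${\rm Var}(S\mid\mathcal F)\le\bar qH^2/J$. We apply Markov's inequality to $\mathbb E[S\mid\mathcal F]$ and Chebyshev's inequality to $S-\mathbb E[S\mid\mathcal F]$, both at level $gL/4$. By (4.6), this gives

$$\mathbb P(S\ge gL/2)\le\tfrac18+\bar qH^2/J.$$

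Therefore

$$J\le4\bar qH^2.\tag{4.8}$$

Since $J\ge nq/(4L)$, the estimates (4.2), (4.7) and (4.8) imply that $\varepsilon>0$ and

$$nq/\varepsilon\le16L\,\bar qH^3\le\bar q^{\,7}e^{C_1L},$$

where $C_1\ge1$ depends only on the class. In Model I we have $\bar q=1$. In Model II, the assumption $\varepsilon q^7\le n$ gives $\bar q^{\,7}\le(nq/\varepsilon)^{7/8}$. In both cases, (4.5) implies $\Lambda\le8C_1L$.

Now take $L=\lfloor\Lambda/(16C_1)\rfloor$. If $L\ge L_0$, then $L\le n-1$, and the second condition in (4.5) must fail. Thus

$$(n+1)N\ge\mathcal C>aJL^2\ge a\,nqL/4,$$

and $N\ge c\,q\Lambda$.

If $L<L_0$, then $\Lambda$ is bounded by a constant. In this case we apply (4.1) with $F=1$ to any model of the class with finitely many types. The lines are disjoint with probability at least $1/2$, so $N\ge q/2\ge c\,q\Lambda$. ■

*Proof of the lower bound in Theorem 1.4:* It suffices to treat $\mathcal D(r)$. We use Model II with $q=1$ and $n=L+1$, so that $J=1$. We add one more sign $s'$ to the type. In generation $0$ we set $s'=s$. At every later birth, independently of everything else, $s'$ is copied with probability $\rho$ and is otherwise drawn uniformly. For small $\rho$, the model is still in $\mathcal D(r)$. The sign $s'$ has no effect on the blind version of the algorithm.

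Take $L=\lceil CN\rceil$ with $C$ large. Then $\mathcal C\le(L+2)N\le aL^2$, so (4.6) holds. Consider the function

$$f=L\,\delta^{-1}\rho^{-k_0-n}\,s'$$

of the terminal type. Given everything except the signs $s'$ of the generations after $0$, its value at the designated individual has conditional mean $S$. Its mean is therefore at most $gL/32$. The same conditioning and Lemma 4.1 give $\eta_n(f)=gL$.

As $|f|\le H\rho^{-n}$, the bias is at least $\rho^n/H\ge e^{-CL}$ for some value of $k_0$. Lemma 4.2 transfers this bound to the original algorithm. ■

*Proof of Corollary 1.3:* Choose $\alpha>1$ with $(1+\alpha)\gamma<1$, so that $\log^{1+\alpha}(nN)=o(N)$. For $\varepsilon=1/N$ and $q\le N$, we have $\Lambda\le2N/q_\star$. The first assertion then follows from Theorem 1.2.

If $q\ge q_\star$ and $N$ is large, then $q\ge\sqrt N$. For $\varepsilon=1/2$, this gives $\Lambda\ge N/(2q_\star)$. The second assertion follows from Theorem 1.1(b). ■
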